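\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf A short proof of the inverse Tchebychev--Tchernov inequality}

\vspace{4mm}

{\bf Abstract}
\end{center}

Let a non-zero random variable have a logarithmically concave tail function $T$, and let its moment generating function be at least $e^{\phi}$ on $[1,\infty)$, where $\phi\ge0$. A theorem of Ostrovsky and Sirota states, under further conditions on $\phi$, that $T(x)\ge\exp(-\phi^*(cx))$ for $x\ge1$. We prove this by splitting one integral and making one substitution. The further conditions are not needed, log-concavity is weakened to submultiplicativity of $T/T(0+)$, and the constant $c>1$ is an explicit function of $\phi(1)$ and $T(0+)$.

\vspace{3mm}

{\it Key words and phrases:} random variable (r.v.), tail function, moment generating function (MGF), Young--Fenchel transform, lower estimates, ``new better than used'' distributions.

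\section{Notations. Statement of the problem. Earlier results.}

Throughout, $\xi$ is a real r.v. which is not almost surely zero. Its {\it tail function} and {\it exponential tail function} are
$$
T(x):=\max\big({\bf P}(\xi\ge x),\,{\bf P}(\xi<-x)\big),\qquad G(x):=-\ln T(x)\in[0,\infty],\qquad x>0.
$$
We put $p:=T(0+)\in(0,1]$, so that $p=1$ for a positive r.v., and we set $G(0):=0$. The MGF $\Theta(\lambda):={\bf E}e^{\lambda\xi}$ may be infinite. Fubini's theorem, applied to $\max(\xi,0)$, gives
$$
\Theta(\lambda)\le 1+\lambda\int_0^\infty e^{\lambda y}\,T(y)\,dy,\qquad\lambda>0. \eqno(1.1)
$$

Let $1<b\le\infty$, and let $\phi:[1,b)\to[0,\infty)$ be any function such that
$$
\Theta(\lambda)\ge e^{\phi(\lambda)},\qquad\lambda\in[1,b). \eqno(1.2)
$$
Each Young--Fenchel transform is taken over the domain of its function:
$$
\phi^*(x):=\sup_{1\le\lambda<b}(\lambda x-\phi(\lambda)),\qquad G^*(\mu):=\sup_{y\ge0}(\mu y-G(y)).
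$$
Both transforms are non-decreasing, and $G^*\ge0$.

The Tchebychev--Tchernov inequality turns an upper bound for $\Theta$ into an upper bound for ${\bf P}(\xi\ge x)$. The main theorem of Ostrovsky and Sirota [4, Theorem 3.1] goes in the other direction. For convex lower semi-continuous $G$, and under two regularity conditions on $\phi$, it derives from (1.2) that
$$
T(x)\ge\exp(-\phi^*(c\,x)),\qquad x\ge1. \eqno(1.3)
$$
This is part C of that theorem. Parts A and B are the lower bounds for $G^*$ through which it is reached. The proof in [4] uses a saddle-point estimate from earlier articles, an integrability theorem, a class $W$ of functions $\phi$ which absorb the resulting factors, and the Fenchel--Moreau theorem.

The closest later result known to us is due to Brazitikos and Chasapis [1, Theorem 1.1]. For a log-concave law on the line it reads
$$
\sup_{\lambda\in\mathbb R}\,(\lambda x-\ln\Theta(\lambda))\ \ge\ (1-\epsilon)\ln\frac1{q(x)}+\ln\frac{\epsilon}{2^{1-\epsilon}},\qquad 0<\epsilon<1, \eqno(1.4)
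$$
where $q(x)=\min({\bf P}(\xi\le x),{\bf P}(\xi\ge x))$. Their proof combines a stochastic comparison with the uniform law, a bound for the negative moments of $q(\xi)$, and the convexity of $-\ln q$. To obtain (1.3) from (1.4) one must still remove the constants and the values $\lambda<1$. Pafis [5] treats $s$-concave measures, $s>0$, by exponential tilting. For reverse inequalities which use upper as well as lower information on the MGF, see [6], [7].

\vspace{3mm}

{\bf We show that (1.3), for $b=\infty$ and convex $G$, follows from the elementary Lemma 2.1 below, taken at a single value of $\lambda$.}

\vspace{3mm}

This argument needs no estimate of $G^*$, no negative moments, no supporting line or second conjugate, and no parameter $\epsilon$. Parts A and B are no longer steps of the proof, but we prove them too.

Three points in the printed statement of [4, Theorem 3.1] need care.
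\begin{itemize}
\item The constant printed in part A differs from the one derived in its proof, [4, (3.7)]. We prove the derived form for all $\lambda\in[1,b)$. The printed form can fail at $\lambda=1$; we prove it for large $\lambda$ when $b=\infty$.
\item No range of $\lambda$ is given in part B, which can also fail at $\lambda=1$. We prove it on every closed half-line on which the relevant value of $G^*$ is positive.
\item Section 3 of [4] works with all $\lambda\ge1$, that is, with $b=\infty$. We also allow a finite $b$ when $\phi$ is unbounded. For finite $b$ and bounded $\phi$, part C can fail.
\end{itemize}
The counterexamples are in Section 5. There we also show that the requirement $c<1$, which appears in the question [4, (1.7)] but not in the theorem, cannot be met in general.

\section{An auxiliary inequality for submultiplicative tails.}

{\bf Definition 2.1.} The tail $T$ is called {\it submultiplicative} if
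$$
p\,T(x+y)\le T(x)\,T(y),\qquad x,y>0. \eqno(2.1)
$$

This holds whenever $G$ is convex on $(0,\infty)$. Indeed, for $0<h<\min(x,y)$, convexity and monotonicity give
$$
G(x)+G(y)\le G(h)+G(x+y-h)\le G(h)+G(x+y),
$$
and $G(h)\to-\ln p$ as $h\downarrow0$. The converse is false: the geometric law on $\{1,2,\dots\}$ satisfies (2.1), and its $G$ is a step function.

\vspace{3mm}

{\bf Lemma 2.1.} {\it If $T$ is submultiplicative, then}
$$
e^{-\lambda x}\le\frac{T(x)}{p}+\frac1{\Theta(\lambda)},\qquad x,\lambda>0. \eqno(2.2)
$$

{\bf Proof.} Put $J_n:=1+\lambda\int_0^n e^{\lambda y}T(y)\,dy<\infty$. Enlarge the interval of integration to $(0,x+n)$ and split it at $x$. Using $T\le1$ on the first piece and (2.1) on the second, we get
$$
J_n\le e^{\lambda x}+\lambda\int_0^n e^{\lambda(x+y)}\,T(x+y)\,dy\le e^{\lambda x}\Big(1+\frac{T(x)}p\,J_n\Big).
$$
Divide by $e^{\lambda x}J_n$ and let $n\to\infty$. By (1.1), $\lim J_n\ge\Theta(\lambda)$. Q.E.D.

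\vspace{3mm}

{\bf Remark 2.1.} For a positive r.v., the direct inequality and its inverse can be written in one line, with a product on the left and a sum on the right:
$$
T(x)\cdot\frac1{\Theta(\lambda)}\ \le\ e^{-\lambda x}\ \le\ T(x)+\frac1{\Theta(\lambda)}.
$$
In this case (2.1) is the ``new better than used'' property of reliability theory, and the idea of the lemma comes from that theory. Inequality (2.2) is an exponential analogue of the bound $T(x)\ge1-x/{\bf E}\xi$ of Marshall and Proschan [3]. Comparing the MGF of the residual life with that of $\xi$ is also standard there; see [8]. Our contribution is its use for the inversion problem.

\section{Main result: lower bound for the tail. Unilateral case.}

The following two quantities from [4] are needed only to state part A:
$$
\phi_1(\lambda):=\ln\frac{e^{\phi(\lambda)}-1}{\lambda},
$$
$$
M[G](\epsilon):=\min\Big(\int e^{-\epsilon G(y)}\,dy,\ \int e^{G((1-\epsilon)y)-G(y)}\,dy\Big).
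$$
The integrals are taken over $\{y>0:T(y)>0\}$.

\vspace{3mm}

{\bf Theorem 3.1.} {\it Let (1.2) hold, and let $\epsilon\in(0,1)$.}

\vspace{2mm}

{\bf A.} {\it For every $\lambda\in[1,b)$,}
$$
e^{\phi_1(\lambda)}\le M[G](\epsilon)\,\exp G^*\Big(\frac{\lambda}{1-\epsilon}\Big). \eqno(3.1)
$$

{\bf B.} {\it Let $\lambda_0>0$ satisfy $A_0:=G^*(\lambda_0/(1-\epsilon))>0$. Then there is a constant $c_2=c_2(\epsilon,A_0)\in(0,1]$ such that
$$
G^*\Big(\frac{\lambda}{1-\epsilon}\Big)\ge\ln\Theta(c_2\lambda),\qquad\lambda\ge\lambda_0. \eqno(3.2)
$$
In particular, the left side is at least $\phi(c_2\lambda)$ whenever the latter is defined. Every sufficiently large $\lambda_0$ is admissible, with $c_2=1$.}

\vspace{2mm}

{\bf C.} {\it Let $G$ be convex on $(0,\infty)$ or, more generally, let $T$ be submultiplicative. Suppose that $b=\infty$ or that $\phi$ is unbounded. Put $a:=\ln(1+1/p)$. Then
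$$
T(x)\ge\exp\big\{-\phi^*\big(2x+2a+\phi(1)\big)\big\},\qquad x>0. \eqno(3.3)
$$
Consequently (1.3) holds with $c=2+2a+\phi(1)$. For a positive r.v. one may take $c=4+\phi(1)$.}

\vspace{3mm}

{\bf Proof.} The three parts are independent, and we begin with the principal one.

\vspace{2mm}

{\bf Part C.} Fix $x>0$ and put
$$
u:=2(x+a)+\phi(1),\qquad g:=\phi^*(u),\qquad\lambda:=\frac{g}{x+a}.
$$
We may assume $g<\infty$. Since $g\ge u-\phi(1)$, we have $\lambda\ge2$.

Suppose that $\lambda<b$, as is automatic for $b=\infty$. By the definition of $\phi^*$,
$$
\phi(\lambda)\ge\lambda u-g\ge2g-g=g.
$$
Hence (2.2) and (1.2) give
$$
\frac{T(x)}p\ \ge\ e^{-\lambda x}-e^{-g}\ =\ e^{-g}\,(e^{\lambda a}-1)\ \ge\ \frac{e^{-g}}p, \eqno(3.4)
$$
which is (3.3).

If $\lambda\ge b$, then $\phi$ is unbounded, so $\phi(\lambda')\ge g$ for some $\lambda'\in[1,b)$. As $\lambda'<\lambda$, inequality (2.2) at $\lambda'$ again gives (3.4).

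Finally, $u\le cx$ for $x\ge1$, and (1.3) follows.

\vspace{2mm}

In the other two parts we write $\mu:=\lambda/(1-\epsilon)$ and $A:=G^*(\mu)\ge0$. We may assume $A<\infty$. By definition,
$$
\mu y\le A+G(y),\qquad y\ge0. \eqno(3.5)
$$

{\bf Part A.} By (1.1) and (1.2), $e^{\phi_1(\lambda)}\le\int e^{\lambda y-G(y)}dy$. Inequality (3.5), at the points $y$ and $(1-\epsilon)y$, gives
$$
\lambda y\le A+(1-\epsilon)G(y),\qquad\lambda y\le A+G((1-\epsilon)y).
$$
Substituting each bound into the integral yields (3.1). (This is the argument of [4], with the estimate quoted there written out.)

\vspace{2mm}

{\bf Part B.} By (3.5), $T(y)\le\min(1,e^{A-\mu y})$. Insert this into (1.1) and split the integral at $A/\mu$. For $0<\theta<1$ we obtain
$$
\Theta(\theta\mu)\le e^{\theta A}+\frac{\theta}{1-\theta}\,e^{\theta A}=\frac{e^{\theta A}}{1-\theta}.
$$
Take $\theta=c_2(1-\epsilon)$, so that $\theta\mu=c_2\lambda$. Since $A\ge A_0$, the right side is at most $e^A$ as soon as
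$$
-\ln(1-\theta)\le(1-\theta)A_0.
$$
This is true for small $c_2$. It is true for $c_2=1$ if $A_0\ge\epsilon^{-1}\ln(1/\epsilon)$. The last condition holds for all large $\lambda_0$, because $G$ is finite at some positive point and so $G^*$ tends to infinity. Q.E.D.

\vspace{3mm}

{\bf Remark 3.1.} As printed in [4, (3.3), (3.3a)], part A reads
$$
G^*\Big(\frac{\lambda}{1-\epsilon}\Big)\ge\phi_1(\lambda)+\ln M[\phi_1](\epsilon), \eqno(3.6)
$$
where the constant $M[\phi_1](\epsilon)$ is formed from $\phi_1$ in place of $G$ and is assumed finite. For $b=\infty$ and large $\lambda$ this follows from part B with $c_2=1$, since $\phi(\lambda)\ge\phi_1(\lambda)+\ln\lambda$.

\vspace{3mm}

{\bf Remark 3.2.} The substitution in part C is the one behind the classical inequality $\Phi^{-1}(g)\,\Psi^{-1}(g)\le2g$ for complementary Young functions; see [2].

\section{The bilateral case.}

The second theorem called a main result in [4], Theorem 4.1, assumes also an upper bound for the MGF and needs no condition on $G$. For completeness we derive it from a pointwise inequality. The method is not new: apart from the factor $\lambda/\beta$, it is that of Zhang and Zhou [7, Lemma 1].

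Let $e^{\psi_1}\le\Theta\le e^{\psi_2}$ on $(-d,d)$, where $0<d\le\infty$ and $\psi_2$ is finite and even. (The class of admissible functions is not defined in [4]; evenness is our reading of it.) Put
$$
H(x):=\sup_{|t|<d}\,(tx-\psi_2(t)),\qquad S(\lambda,x):=\lambda x-H(x).
$$

{\bf Theorem 4.1.} {\it Under these assumptions, let $H$ be differentiable at the points $0<x_-<x_+$, and let $\alpha:=H'(x_-)<\lambda<\beta:=H'(x_+)$. Then}
$$
T(x_-)\ge e^{-\lambda x_+}\Big\{e^{\psi_1(\lambda)}-e^{S(\lambda,x_-)}-\frac{\lambda}{\beta}\,e^{S(\lambda,x_+)}\Big\}. \eqno(4.1)
$$

{\bf Proof.} The function $H$ is even and convex, with slopes at most $d$. Thus $0\le\alpha<\lambda<\beta\le d$. We have
$$
e^{\lambda\xi}\le e^{\lambda x_-}e^{\alpha(\xi-x_-)}+e^{\lambda x_+}{\bf 1}\{\xi\ge x_-\}+\frac\lambda\beta\,e^{\lambda x_+}e^{\beta(\xi-x_+)}. \eqno(4.2)
$$
Indeed, the first term suffices for $\xi<x_-$, and the second for $x_-\le\xi\le x_+$. For $\xi>x_+$ use $v^{\lambda/\beta}\le1+(\lambda/\beta)v$ with $v=e^{\beta(\xi-x_+)}$.

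The function $\ln\Theta$ is convex and lower semi-continuous, and its conjugate on $\mathbb R$ is at least $H$. By the Fenchel--Moreau theorem, $\ln\Theta(t)\le\sup_x(tx-H(x))$. For $t=\alpha$ and $t=\beta$ this supremum is attained at $x_-$ and $x_+$ respectively, so
$$
{\bf E}e^{\alpha(\xi-x_-)}\le e^{-H(x_-)},\qquad{\bf E}e^{\beta(\xi-x_+)}\le e^{-H(x_+)}.
$$
Now take expectations in (4.2). Q.E.D.

\vspace{3mm}

In [4, (4.3)] the two subtracted terms have the coefficients $\lambda/(\lambda-\alpha)\ge1$ and $\lambda/(\beta-\lambda)\ge\lambda/\beta$. Hence (4.1) implies that estimate, and also its supremum over the parameters.

\section{A consequence. Examples.}

For convex $G$ and large $x$, the factor $2$ in (3.3) can be brought arbitrarily close to $1$. This is indicated in the sketch of proof in [4], and for log-concave laws it is essentially contained in (1.4). Here we use the usual supporting line argument.

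\vspace{3mm}

{\bf Corollary 5.1.} {\it Let (1.2) hold with $b=\infty$, let $G$ be convex on $(0,\infty)$, and let $\epsilon\in(0,1)$. Then $G(x)\le\phi^*(x/(1-\epsilon))$ for all sufficiently large $x$.}

\vspace{2mm}

{\bf Proof.} If $G(x_1)=\infty$ for some $x_1$, then $\phi(\lambda)\le\lambda x_1$, so $\phi^*=\infty$ on $(x_1,\infty)$. If $G(x)=O(x)$ at infinity, it suffices to note that $\phi^*(x)/x\to\infty$. Otherwise the right derivative $\mu:=G'_+(x)$ tends to infinity with $x$. For large $x$, part B with $c_2=1$ then gives
$$
\phi((1-\epsilon)\mu)\le G^*(\mu)=\mu x-G(x).
$$
Therefore $G(x)\le\mu x-\phi((1-\epsilon)\mu)\le\phi^*(x/(1-\epsilon))$. Q.E.D.

\vspace{3mm}

The following examples justify the restrictions in Theorem 3.1. In each of them $\xi\ge0$, and $G$ is convex and continuous on $(0,\infty)$. The function $\phi(\lambda)=\lambda^2$ meets the regularity conditions of [4], since for it $\phi_1(\lambda)\ge\lambda^2/2=\phi(\lambda/\sqrt2)$ when $\lambda\ge1$.

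\vspace{3mm}

{\bf Example 5.1} (the range of $\lambda$). Let $G(x)=3x/2$, $\phi(\lambda)=\lambda^2$ and $b=\infty$. On $[1,3/2)$ the function
$$
\ln\Theta(\lambda)-\lambda^2=\ln\frac3{3-2\lambda}-\lambda^2
$$
increases from $\ln3-1>0$, and $\Theta=\infty$ on $[3/2,\infty)$. So (1.2) holds.

For $\epsilon\le1/3$ we have $G^*(1/(1-\epsilon))=0$, which is less than $c_2^2$ for every $c_2>0$. Thus part B of [4, Theorem 3.1] fails at $\lambda=1$. So does (3.6) for small $\epsilon$, because $\phi_1(1)>0$ and, by Fatou's lemma, $M[\phi_1](\epsilon)\to\infty$ as $\epsilon\to0$.

\vspace{3mm}

{\bf Example 5.2} (finite $b$, bounded $\phi$). Let $G(x)=(\max(x-2,0))^2$, $\phi(\lambda)=\lambda^2$ and $b=2$. Since $\xi\ge2$, (1.2) holds. But $\phi^*(x)\le2x$ for $x>0$, so (1.3) fails for every $c$.

\vspace{3mm}

{\bf Example 5.3} (the constant must depend on $p$ and on $\phi$). Let $T(x)=pe^{-x}$ and $b=\infty$. Then $\Theta=\infty$ on $[1,\infty)$, so (1.2) holds with $\phi(\lambda)=k\lambda^2$ for every $k>0$. At $x=1$, (1.3) requires $\phi^*(c)\ge1+\ln(1/p)$. This forces $c>k=\phi(1)$, and it forces $c\to\infty$ as $p\to0$.

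\vspace{3mm}

{\bf Example 5.4} (one cannot require $c<1$). Let $G(x)=x^2$, $\phi=\ln\Theta$ and $b=\infty$. For $0<c<1$ and every $x>0$, the direct Tchebychev--Tchernov inequality gives
$$
G(x)\ge\phi^*(x)\ge\phi^*(cx)+(1-c)x>\phi^*(cx).
$$

\section{Concluding remarks.}

The proof of (1.3) consists of Lemma 2.1 and the computation leading to (3.4), and convexity enters it only through (2.1). It would be interesting to find a condition on a random vector which plays the same role in several dimensions.

\vspace{6mm}

{\bf References.}

\vspace{3mm}

{\bf 1. Brazitikos S., Chasapis G.} {\it Sharp estimates for the Cram\'er transform of log-concave measures and geometric applications.} arXiv:2405.07253 (2024).

\vspace{2mm}

{\bf 2. Krasnosel'skii M.A., Rutickii Ya.B.} {\it Convex Functions and Orlicz Spaces.} Noordhoff, Groningen, 1961.

\vspace{2mm}

{\bf 3. Marshall A.W., Proschan F.} {\it Classes of distributions applicable in replacement with renewal theory implications.} Proc. Sixth Berkeley Symp. Math. Statist. Probab., {\bf 1} (1972), 395--415.

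\vspace{2mm}

{\bf 4. Ostrovsky E., Sirota L.} {\it Inversion of Tchebychev-Tchernov inequality.} arXiv:1711.06896 (2017).

\vspace{2mm}

{\bf 5. Pafis M.} {\it Cram\'er transform, half-space depth and threshold phenomena for convex bodies.} arXiv:2608.29972 (2026).

\vspace{2mm}

{\bf 6. Theodosopoulos T.} {\it A reversion of the Chernoff bound.} arXiv:math/0501360 (2005).

\vspace{2mm}

{\bf 7. Zhang A.R., Zhou Y.} {\it On the non-asymptotic and sharp lower tail bounds of random variables.} arXiv:1810.09006 (2018).

\vspace{2mm}

{\bf 8. Zhang S., Li X.} {\it Some new results on the moment generating function order and related life distributions.} J. Appl. Probab., {\bf 47} (2010), 923--933.

\end{document}
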